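# CONVERGENCE ANALYSIS OF TSETLIN MACHINES ON k BITS: A SHORT PROOF BY AN EXTREMAL STATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Tsetlin Machine (TM) classifies Boolean inputs by a vote among conjunctive clauses. The main theorem of Zhang, Jiao and Granmo (2026) states that a TM with $m$ clauses and voting target $T$ almost surely learns $e$ clusters of sub-patterns, with or without irrelevant bits, when $T\le\lfloor m/e\rfloor$. This paper gives a short, self-contained proof. We fix a target conjunction for each clause and choose a reachable state that is extremal for two sums of automaton states. One step of each feedback type then shows that this state is correct. The argument needs no 2-bit base case and no separate treatment of irrelevant bits. It also gives an exact criterion: for $T\le m$, the TM converges if and only if some $m$ conjunctions give every positive input at least $T$ votes and every negative input none. As in the original proof, a cluster must be representable by one clause. We show that the theorem is false without this requirement.

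## 1 INTRODUCTION

A TM (Granmo, 2018) has $m$ clauses. Each clause has one Tsetlin Automaton (TA) (Tsetlin, 1961) per literal, whose state determines whether the literal belongs to the clause. Positive samples move the TAs through Type I feedback, which stops for an input once it has $T$ votes. Negative samples move them through Type II feedback.

Convergence was first analyzed for the 1-bit operators (Zhang et al., 2022), for XOR (Jiao et al., 2022), and for AND and OR (Jiao et al., 2021). Sharma et al. (2022) conjectured that clauses also learn sub-patterns of longer inputs. Belaid et al. (2025) treated conjunctions of any length for a variant whose feedback ignores the clause value. The closest work is that of Zhang et al. (2026), called ZJG below.[^1] Their main result, Theorems 7 and 9, is almost sure convergence for multiple $k$-bit sub-patterns when $T\le\lfloor m/e\rfloor$.

[^1]: Theorem and appendix numbers of ZJG refer to the review version of their paper.

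Our proof takes a different route. ZJG begin with a single sub-pattern, show that conflicting bits destroy its absorbing state, and describe the absorbing states that $T$ restores. That description is modeled on their 2-bit analysis, which enumerates 128 transition instances. They then revisit the argument for irrelevant bits. That an absorbing state is eventually reached is inferred from the other states being non-absorbing, a step that needs further justification (Remark 1). We prove reachability directly, and the other stages become unnecessary. The entire proof of the main theorem consists of Section 2 and the proofs in Section 4. For completeness, Sections 3 and 6 recover the remaining theorems of ZJG in a few lines each.

Several ideas are borrowed. The description of the correct absorbing states is Lemma 8 of ZJG, which we reprove. A literal that is false on a positive example cannot belong to the target conjunction, as in Valiant (1984). Our bookkeeping resembles the analysis of Winnow (Littlestone, 1988), where every promotion raises some target weight and no demotion lowers one. Belaid et al. (2025) also sort literals by comparison with a target. Deducing convergence from the existence of one improving path is standard for weakly acyclic games (Young, 1993). Our contribution is the extremal choice that makes these ideas work for the coupled clauses of a TM.

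## 2 Notations of the TM

We use the model of ZJG, in which all clauses have positive polarity. An input is $\mathbf X\in\{0,1\}^n$, where $n\ge1$ counts both informative and irrelevant bits. The literals are $x_1,\neg x_1,\dots,x_n,\neg x_n$. A conjunction is a set of literals. It *accepts* $\mathbf X$, and has value 1, if all its literals are true at $\mathbf X$. Otherwise it *rejects* $\mathbf X$ and has value 0.

The parameters are positive integers $m,T,N$ and a real number $s>1$. The TA of clause $j$ and literal $\ell$ has a state $a_{j,\ell}\in\{1,\dots,2N\}$, numbered so that the upper half means Include. The state of the TM is the array $A=(a_{j,\ell})$. Its clauses and vote sum are

$$C_j=\{\ell: a_{j,\ell}>N\},\qquad f(\mathbf X)=\sum_{j=1}^m C_j(\mathbf X).$$

**Training:** Samples $(\mathbf X,y)$ are drawn independently from a fixed distribution. Let $S_1$ and $S_0$ be the sets of inputs that occur with positive probability with label 1 and label 0, respectively. We call these inputs *positive* and *negative*. Other inputs may remain unlabeled. Each clause is selected for feedback with probability $u_1$ if $y=1$ and $u_2$ if $y=0$, where

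$$u_1=\frac{T-\min(T,f(\mathbf X))}{2T},\qquad u_2=\frac{T+\min(T,f(\mathbf X))}{2T}.$$

Thus $u_1>0$ exactly when $f(\mathbf X)<T$, and $u_2>0$ always. The TAs of a selected clause follow Table 1. Given the state and the sample, all random choices are independent. A move out of $\{1,\dots,2N\}$ is ignored.

| Feedback | Clause | Literal true at $\mathbf X$ | Literal false at $\mathbf X$ |
|---|---|---|---|
| Type I ($y=1$) | accepts $\mathbf X$ | $+1$ with probability $\frac{s-1}{s}$ | $-1$ with probability $\frac1s$ |
| Type I ($y=1$) | rejects $\mathbf X$ | $-1$ with probability $\frac1s$ | $-1$ with probability $\frac1s$ |
| Type II ($y=0$) | accepts $\mathbf X$ | no move | $+1$ |
| Type II ($y=0$) | rejects $\mathbf X$ | no move | no move |

Table 1: The feedback tables of Granmo (2018), written as changes of $a_{j,\ell}$. With the remaining probability, the TA does not move.

Two facts can be read from the table.

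**(F1)** If $\mathbf X\in S_1$ and $u_1>0$, any single Type I move listed for $\mathbf X$ has positive probability of occurring while all other TAs of the TM stay still. Indeed, every Type I probability lies strictly between 0 and 1.

**(F2)** If $\mathbf X\in S_0$ and $C_j$ accepts $\mathbf X$, then with positive probability $a_{j,\ell}$ increases for every $\ell$ false at $\mathbf X$, and no TA of the TM decreases. These literals are excluded from $C_j$, so their TAs have room to increase.

The state of the TM is a finite Markov chain. A state is *absorbing* if it cannot be left. It is *reachable* from another state if zero or more transitions of positive probability lead to it. We use the following standard fact.

**Lemma 1.** *Let $Z$ be a set of absorbing states of a finite Markov chain. If some member of $Z$ is reachable from each state, the chain is almost surely absorbed in $Z$, in finite expected time.*

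**Proof of Lemma 1:** By finiteness, there are $L$ and $\varepsilon>0$ such that, from any state, the chain enters $Z$ within $L$ steps with probability at least $\varepsilon$. It therefore avoids $Z$ for $rL$ steps with probability at most $(1-\varepsilon)^r$. ■

## 3 Convergence Analysis for a Single Sub-pattern

We first treat the case where $T$ blocks no feedback, for example because $T>m$ or because $u_1$ is replaced by a positive constant. This gives Theorems 1 and 6 of ZJG. The result is not used later.

**Theorem 1.** *Suppose that $S_1=\{\mathbf X^*\}$, that $\mathbf X^*\notin S_0$, and that $u_1>0$ in every state. Then every clause almost surely converges to the conjunction of the $n$ literals true at $\mathbf X^*$.*

**Proof of Theorem 1:** Let $A^*$ have $a_{j,\ell}=2N$ for literals true at $\mathbf X^*$ and $a_{j,\ell}=1$ for the others. It is absorbing, since its clauses reject all negative inputs and all Type I moves point out of range.

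In any other state, take a clause whose TAs differ from $A^*$. If it accepts $\mathbf X^*$, each differing TA can move toward $A^*$. If it rejects $\mathbf X^*$, it includes a false literal, whose TA can move down. In both cases (F1) reduces the distance $\sum_{j,\ell}|a_{j,\ell}-a^*_{j,\ell}|$ by one. Hence $A^*$ is reachable, and Lemma 1 applies. ■

## 4 Convergence Analysis for Multiple Sub-patterns

A **$T$-cover** is a list of conjunctions $D_1,\dots,D_m$, with repetitions allowed, such that each positive input is accepted by at least $T$ of them and no negative input is accepted by any.

A state is **correct** if its own clauses form a $T$-cover. Predicting 1 when $f(\mathbf X)\ge T$ then classifies every labeled input correctly.[^2]

[^2]: In testing, ZJG give an empty clause the value 0. If label 0 occurs at all, a correct state has no empty clause, so this convention makes no difference.

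**Theorem 2.** *If a $T$-cover exists, then from any initial state the TM is almost surely absorbed in a correct state, in finite expected time.*

**Proof of Theorem 2:** A correct state is absorbing, because $u_1=0$ on every positive input and every clause rejects every negative input. By Lemma 1, it suffices to reach a correct state from any given state.

Fix a $T$-cover $D_1,\dots,D_m$ and put

$$G(A)=\sum_{j=1}^m\sum_{\ell\in D_j}a_{j,\ell},\qquad B(A)=\sum_{j=1}^m\sum_{\ell\notin D_j}a_{j,\ell}.$$

Among the finitely many states reachable from the given one, **choose $A$ with the largest $G$ and, subject to that, the smallest $B$.** We claim that $A$ is correct.

Suppose that some $C_j$ accepts a negative input $\mathbf X$. Since $D_j$ rejects $\mathbf X$, some $\ell\in D_j$ is false at $\mathbf X$. By (F2), one more transition can increase $a_{j,\ell}$ and decrease nothing. This increases $G$, contradicting the choice of $A$.

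Suppose that a positive input $\mathbf X$ has $f(\mathbf X)<T$, so that $u_1>0$. At least $T$ of the $D_j$ accept $\mathbf X$, so there is a $j$ for which $D_j$ accepts $\mathbf X$ and $C_j$ rejects it. Then $C_j$ includes a literal $\ell$ that is false at $\mathbf X$. For this literal, $\ell\notin D_j$ and $a_{j,\ell}>N\ge1$. By (F1), one more transition can decrease $a_{j,\ell}$ and change nothing else. This preserves $G$ and decreases $B$, again a contradiction. ■

We now state the main theorem of ZJG. A *sub-pattern* fixes the values of some or all of the $n$ bits, and the remaining bits are irrelevant to it. The number and positions of the fixed bits may vary among sub-patterns. A sample has label 1 exactly when it matches a sub-pattern. A *cluster* is a group of sub-patterns represented by one conjunction, which accepts all their positive inputs and no negative input. A single sub-pattern is always a cluster.

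**Corollary 1 (Theorems 7 and 9 of ZJG).** *Suppose that the sub-patterns, with or without irrelevant bits, form $e$ clusters, and that $T\le\lfloor m/e\rfloor$. Then the TM is almost surely absorbed in a state that gives every positive input at least $T$ votes and every negative input none.*

**Proof of Corollary 1:** List each of the $e$ representing conjunctions $T$ times, and fill the other $m-eT$ places with copies of the first. This is a $T$-cover, so Theorem 2 applies. ■

For example, the conjunctions $x_1$ and $x_2$ give $e=2$ for OR, which is Theorem 2 of ZJG. The conjunctions $x_1\wedge\neg x_2$ and $\neg x_1\wedge x_2$ give $e=2$ for XOR.

**Remark 1.** *The condition $s>1$, implicit in ZJG, cannot be dropped. Take $s=m=T=N=1$ and $y=x_1\wedge x_2$ on all of $\{0,1\}^3$. The clause $x_1\wedge x_2$ is absorbing, and every other state can be left. Now start from the empty clause. After a Type II move, the clause contains a literal of each of the three variables. A Type I move occurs only when the clause rejects the input, and it empties the clause. Hence $x_1\wedge x_2$ is never reached. This also shows that identifying the absorbing states does not by itself prove convergence.*

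## 5 Revisit the Cluster Condition

The hypothesis of Theorem 2 is the weakest possible when $T\le m$.

**Theorem 3.** *If $T\le m$, every absorbing state is correct. In particular, if no $T$-cover exists, the TM has no absorbing state.*

**Proof of Theorem 3:** If a clause accepts a negative input, (F2) changes the state, since one of $x_1,\neg x_1$ is false there. If a positive input has $f(\mathbf X)<T\le m$, some clause rejects it. That clause includes a literal, whose TA can decrease by (F1). ■

ZJG introduce a cluster as a group of sub-patterns with a common bit equal to 1. Their proof (Appendix H.2) then represents each cluster by one clause, which is the property we took as the definition. A common 1 alone is not enough.

To see this, let $S_1=\{110,101\}$ and let the other six inputs be negative. The two sub-patterns share $x_1=1$. A conjunction accepting both contains no literal other than $x_1$, so it also accepts the negative input $100$. Hence a $T$-cover requires $m\ge2T$. Counting the two sub-patterns as one cluster would permit $m=T$, and then the TM has no absorbing state by Theorem 3.

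**Remark 2.** *Our definition of a cluster loses no valid case of the theorem of ZJG. However $e$ is counted, $T\le\lfloor m/e\rfloor$ implies $T\le m$. Whenever the TM converges in this range, Theorem 3 provides a $T$-cover, so Theorem 2 applies to that case.*

## 6 Convergence Analysis under Random Noise

Irrelevant variables need no further argument, because Corollary 1 already allows them. Taking $e=1$ gives convergence for a single sub-pattern with any number of irrelevant bits when $T\le m$ (Theorems 4 and 8 of ZJG). The conjunctions given above for OR and XOR still represent those operators when irrelevant bits are added. Hence $T\le\lfloor m/2\rfloor$ suffices for both (Theorem 5 of ZJG).

Random label errors make some input occur with both labels. The next statement contains Theorem 3 of ZJG.

**Theorem 4.** *If $S_0\cap S_1\neq\emptyset$, the TM has no absorbing state.*

**Proof of Theorem 4:** Let $\mathbf X\in S_0\cap S_1$. If some clause accepts $\mathbf X$, (F2) changes the state. Otherwise $f(\mathbf X)=0<T$ and every clause includes a literal, whose TA can decrease by (F1). ■

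## 7 Insights for Practical Usage

First, any disjunctive normal form with $e$ terms that agrees with the data guarantees convergence for $T\le\lfloor m/e\rfloor$. The TM does not need to know this formula, and it may settle on different clauses.

Second, overlapping conjunctions can allow a larger $T$. For $S_1=\{110,101,011\}$ and $S_0=\{000\}$, two clusters are needed, so with $m=3$ the cluster bound allows only $T=1$. Yet $x_1,x_2,x_3$ is a 2-cover, and Theorem 2 gives convergence for $T=2$.

Third, the guarantee is qualitative. The transitions used in the proof may be very unlikely, and we claim no efficient bound on the training time.

## 8 Conclusions

The $k$-bit convergence theorem follows from comparing each clause with a fixed target. If a clause accepts a negative input, the TA of a target literal can be raised without lowering any other. If a positive input lacks votes, the TA of a non-target literal can be lowered without moving any other. A reachable state where neither improvement is possible is therefore correct. This one argument covers any number of bits, sub-patterns and irrelevant variables, under a condition that is also necessary when $T\le m$.

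## References

Mohamed-Bachir Belaid, Jivitesh Sharma, Lei Jiao, Ole-Christoffer Granmo, Per-Arne Andersen, and Anis Yazidi. Generalized Convergence Analysis of Tsetlin Automaton Based Algorithms: A Probabilistic Approach to Concept Learning. In *AAAI*, pp. 15524–15531, 2025.

Ole-Christoffer Granmo. The Tsetlin Machine - A Game Theoretic Bandit Driven Approach to Optimal Pattern Recognition with Propositional Logic. *arXiv:1804.01508*, 2018.

Lei Jiao, Xuan Zhang, and Ole-Christoffer Granmo. On the Convergence of Tsetlin Machines for the AND and the OR Operators. *arXiv:2109.09488*, 2021.

Lei Jiao, Xuan Zhang, Ole-Christoffer Granmo, and K. Darshana Abeyrathna. On the Convergence of Tsetlin Machines for the XOR Operator. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 45(5):6072–6085, 2022.

Nick Littlestone. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2(4):285–318, 1988.

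Jivitesh Sharma, Ole-Christoffer Granmo, and Lei Jiao. On the Equivalence of the Weighted Tsetlin Machine and the Perceptron. *arXiv:2212.13634*, 2022.

Michael Lvovitch Tsetlin. On Behaviour of Finite Automata in Random Medium. *Avtomatika i Telemekhanika*, 22(10):1345–1354, 1961.

Leslie G. Valiant. A Theory of the Learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

H. Peyton Young. The Evolution of Conventions. *Econometrica*, 61(1):57–84, 1993.

Xuan Zhang, Lei Jiao, Ole-Christoffer Granmo, and Morten Goodwin. On the Convergence of Tsetlin Machines for the IDENTITY- and NOT Operators. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 44(10):6345–6359, 2022.

Xuan Zhang, Lei Jiao, and Ole-Christoffer Granmo. Convergence Analysis of Tsetlin Machines under Noise-Free and Noisy Training Conditions: From 2 Bits to k Bits. In *ICLR*, 2026.
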